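# Exact Uniform Rates of Convergence for Tensor Spline Regression Estimators on Convex Domains

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A regression function $f$ of smoothness $p$ in $d\ge2$ covariates is fitted by least squares with tensor splines on a cubical grid, and the fit is differentiated to estimate a derivative $K(f)$ of order $m$. On the unit cube this estimator has Stone's optimal rate. We study covariates that fill a convex set $C$. Some sequence of grids gives the optimal $L_\infty$ rate for $f$ if and only if $C$ is a polytope with rational facet normals. For a polytope, a smooth positively curved body or any planar convex set in random position, the best $L_\infty$ rate is exactly $n^{-(p-dm)/(2p+d^2)}$ when $p>dm$, and uniform consistency fails when $p\le dm$. The upper bounds rest on a proof that the least squares projection on these domains is bounded in $L_\infty$, however the boundary cuts the grid. A median of $2d+1$ shifted fits recovers the optimal rates.

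## 1. Introduction

Suppose that $n$ independent copies of $(X,Y)$ are observed, where $X$ takes values in $C\subset\mathbf R^d$ and $f(x)=E(Y\mid X=x)$ has smoothness $p$. The target is $K(f)$, where $K$ is a differential operator of order $m\ge0$. By Stone(1982), the optimal $L_\infty$ rate is $(n^{-1}\log n)^{(p-m)/(2p+d)}$. A standard estimator is obtained by laying a grid of mesh $1/N$ over $C$, regressing $Y$ on the tensor-product B-splines, and applying $K$ to the fit $\hat f$.

Koo(1990) showed that this estimator has the optimal rate. He posed the problem for a general compact $C$ and regarded the reduction to the unit cube as harmless. The theory has since been sharpened by Huang(2003), Belloni et al.(2015), Chen and Christensen(2015) and Cattaneo, Farrell and Feng(2020). For splines, these results need a rectangular $C$ or a partition of $C$ into cells of comparable size. The theorem of Shadrin(2001) allows arbitrary knots, but its tensor form again needs a rectangle. Dependent covariates seldom fill a rectangle, and a slanted or curved boundary cuts very small cells out of the grid.

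Such cells are a familiar source of instability in numerical analysis; see de Prenter et al.(2023). Höllig, Reif and Wipper(2001), Mößner and Reif(2008) and Davydov, Prasiswa and Reif(2014) obtain stability by merging or discarding B-splines. To our knowledge, neither the uniform bias nor the uniform rate of the unmodified estimator has been determined on such domains.

We show that the rate depends on the arithmetic of the boundary. The best rates over the choice of $N$ are as follows, whenever the exponents are positive.

| Domain | Best $L_\infty$ rate of $K(\hat f)$ |
|---|---|
| Polytope with rational facet normals | $(n^{-1}\log n)^{(p-m)/(2p+d)}$ |
| Ball inscribed in $[0,1]^d$, knots $i/N$, $d\ge4$ | $(n^{-1}\log n)^{(p-2m)/(2p+2d)}$ |
| Polytope, smooth positively curved body or planar convex set, in random position | $n^{-(p-dm)/(2p+d^2)}$ |

These are Stone's exponents with smoothness $p$, $p/2$ and $p/d$. The first row contains every convex set on which $\hat f$ can be optimal. Almost every rotation of the cube itself has the exponent of the third row, even when the grid is chosen with knowledge of the rotation.

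The main difficulty is the bias. Koo controlled it through the decay of the inverse Gram matrix [Descloux(1972)]. That argument loses a power of $N$ when the supports of the B-splines have very different volumes. We construct a stable local basis of the whole spline space and show that errors can be amplified only along lattice paths on which these volumes grow geometrically. An ergodic argument shows that convexity forbids long paths of this kind.

The letters $M,M_1,\dots$ stand for positive constants, not always the same, that do not depend on $n$, $f$ or the grid. Section 2 contains the theorems and their proofs. The lemmas are in the appendix.

## 2. Statement of Results

**Condition 1.** The set $C\subset\mathbf R^d$, $d\ge2$, is bounded, open and convex. The distribution $G$ of $X$ is concentrated on $C$, where it has a density between $1/A_0$ and $A_0$.

**Condition 2.** The error $\varepsilon=Y-f(X)$ satisfies $E[\exp(|\varepsilon|/A_0)\mid X]\le2$.

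Lower bounds are proved in the *normal model*, in which $\varepsilon$ is standard normal and independent of $X$. Shrinking a fixed ball in $C$ towards $x$ shows that

$$C\cap B(x,t)\ \text{ contains a ball of radius } t/M\qquad(x\in\bar C,\ 0<t\le1).\tag{1}$$

Let $p=k+\beta$, where $k\ge0$ is an integer and $0<\beta\le1$. Write $[\alpha]=\alpha_1+\dots+\alpha_d$. Let $\mathcal F$ consist of the $k$ times continuously differentiable functions on $\mathbf R^d$ with $|D^\alpha f(x)-D^\alpha f(x')|\le L|x-x'|^\beta$ for $[\alpha]=k$. Let $K$ be a nonzero differential operator with constant real coefficients and order $m\le k$.

A *grid* is given by a positive integer $N$ and an offset $u\in[0,1)^d$. Its mesh is $h=1/N$ and its vertices are $h(j+u)$, $j\in\mathbf Z^d$. Fix an integer $q>k$. Let $B_j$ be the tensor-product B-spline of order $q$ with open support $R_j=h(j+u)+(0,qh)^d$. Writing $|\cdot|$ for volume, set

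$$\Omega_j=R_j\cap C,\qquad v_j=|\Omega_j|,\qquad \mathcal J=\{j:v_j>0\},\qquad\mathcal T=\operatorname{span}\{B_j|_C:j\in\mathcal J\}.$$

For $C\subset[0,1]^d$ and $u=0$, this is the space of Koo(1990) restricted to $C$.

A *cell* is a nonempty intersection of $C$ with an open grid cube. A *polynomial* always has degree less than $q$ in each variable. Norms are taken over the union of the cells. The usual quasi-interpolant [Schumaker(1981), Chapter 12] is local, bounded and reproduces polynomials. Hence every $f\in\mathcal F$ has an approximant $s_f\in\mathcal T$ with

$$\|D^\alpha(f-s_f)\|_\infty\le Mh^{p-[\alpha]},\qquad[\alpha]\le k.\tag{2}$$

Let $Q_j$ be the smallest open axis-parallel box containing $\Omega_j$. The next condition is used only for upper bounds. It restricts the shapes of the sets $\Omega_j$, but allows them to be arbitrarily small and thin.

**Condition 3.** There is a $\kappa>0$ such that $v_j\ge\kappa|Q_j|$ for all $j\in\mathcal J$ and all grids considered.

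By Lemma 1, it holds for all large $N$ and all offsets in the following cases.

**Example 1 (Plane).** $d=2$.

**Example 2 (Curved boundary).** The boundary of $C$ is twice continuously differentiable and has positive Gaussian curvature.

**Example 3 (Polytope).** $C$ is the image of a given polytope under a rotation outside a set of measure zero.

Let $f^*$ be the projection of $f$ onto $\mathcal T$ in $L_2(G)$.

**Theorem 1.** Under Conditions 1 and 3, every bounded $f$ satisfies

$$\|f-f^*\|_\infty\le M\inf_{s\in\mathcal T}\|f-s\|_\infty,$$

where $M$ depends only on $d$, $q$, $\kappa$ and $A_0$.

**Proof.** Let $\{\phi_j\}$ be the basis of Lemma 3. We prove a more general claim that is needed later. Let $\mathcal I\subset\mathcal J$, and let $\mu$ be a finite measure on the union of the cells such that

$$\mu(\Omega_j)\le Av_j\quad(j\in\mathcal I),\qquad\sum_{j\in\mathcal I}v_j\theta_j^2\le A\int\Big(\sum_{j\in\mathcal I}\theta_j\phi_j\Big)^2d\mu\quad\text{for all }\theta.\tag{3}$$

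*Claim.* If $|e|\le1$, the $L_2(\mu)$ projection $\sum_{\mathcal I}\theta_j\phi_j$ of $e$ is bounded by a constant depending only on $d,q,A$.

By Lemma 3, $\mu=G$ satisfies (3) with $\mathcal I=\mathcal J$. The theorem follows by applying the claim to a multiple of $f-s$.

Put $H_{il}=\int\phi_i\phi_l\,d\mu$. Then $0\le H_{il}\le A\min(v_i,v_l)$, and $H_{il}=0$ for $|i-l|\ge q\sqrt d$. By (3), the matrix with entries $H_{il}/\sqrt{v_iv_l}$ has its spectrum in $[1/M,M]$. The same holds for each of its principal submatrices $\tilde H$. The series $\tilde H^{-1}=M^{-1}\sum_{t\ge0}(I-\tilde H/M)^t$ and the band structure give

$$|(\tilde H^{-1})_{il}|\le M\rho^{|i-l|}$$

for a fixed $\rho<1$, as in Descloux(1972) and Demko(1977).

Fix $j\in\mathcal I$ and let $\Lambda=\{i\in\mathcal I:v_i\le2^dv_j\}$. For $i\in\Lambda$, the $i$-th normal equation gives

$$\Big|\sum_{l\in\Lambda}H_{il}\theta_l\Big|\le Av_i\Big(1+\sum_{l\notin\Lambda,\ |l-i|<q\sqrt d}|\theta_l|\Big).$$

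Invert the submatrix indexed by $\Lambda$, and use $v_i/\sqrt{v_iv_j}\le2^{d/2}$. For some $M_1\ge1$ we obtain

$$|\theta_j|\le M_1\max\Big\{1,\ \max_{l:\,v_l>2^dv_j}\rho^{|j-l|/2}|\theta_l|\Big\}.$$

Iterate this inequality. Since $\mathcal I$ is finite, it produces a path $j=j_0,j_1,\dots,j_t$ along which $v^{1/d}$ at least doubles at each step, and

$$|\theta_j|\le M_1^{t+1}\rho^{\ell/2},\qquad\ell=\sum_{i<t}|j_{i+1}-j_i|.$$

Choose $R$ with $M_1\rho^{R/2}\le1$. If $\ell>Rt$, then $|\theta_j|\le M_1$. Suppose that $\ell\le Rt$. By the Brunn–Minkowski inequality, $x\mapsto|C\cap(h(x+u)+(0,qh)^d)|^{1/d}$ is concave on the open convex set where it is positive. Lemma 4 therefore bounds $t$ in terms of $d$ and $R$.

In both cases $|\theta_j|\le M$. At most $q^d$ of the $\phi_j$ are nonzero at any point, so the claim follows. ∎

Let $\hat f$ be any minimizer of $\sum_{i=1}^n(Y_i-s(X_i))^2$ over $s\in\mathcal T$. The grids below do not depend on the sample, and they satisfy

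$$N\to\infty,\qquad N^d\log N/n\to0.$$

Write $b_n\approx b_n'$ if $b_n/b_n'$ stays between two positive constants. Set

$$\Pi_n(t)=\sup_{f\in\mathcal F}\Pr\big(\|K(\hat f)-K(f)\|_\infty>t\big).$$

The error is *at most of order* $b_n$ if $\Pi_n(t_nb_n)\to0$ whenever $t_n\to\infty$. It is *at least of order* $b_n$ if $\Pi_n(t_nb_n)\to1$ whenever $t_n\to0$.

List the cells as $c_1,c_2,\dots$ so that their inradii satisfy $a_1\le a_2\le\cdots$, and put

$$\Delta=\max_i\frac{\log(i+1)}{na_i^d}.$$

**Theorem 2.** Assume Conditions 1–3 and $\Delta\to0$. Then the error is at most of order $a_1^{-m}(N^{-p}+\Delta^{1/2})$.

**Proof.** Let $G_n$ be the empirical distribution of the $X_i$, with inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$. Call a cell $c$ *well sampled* if every polynomial $w$ satisfies

$$(2A_0)^{-1}\int_cw^2\,dx\le\int_cw^2\,dG_n\le2A_0\int_cw^2\,dx.$$

By Lemma 2, the probability that some cell is not well sampled is at most $M\sum_i(i+1)^{-1/(M\Delta)}$, which tends to zero. Condition on a design in which all cells are well sampled. Then $G_n$ satisfies (3), so the $L_2(G_n)$ projection $P_n$ onto $\mathcal T$ is bounded in $L_\infty$. In the decomposition

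$$\hat f-s_f=P_n(f-s_f)+P_n\varepsilon,$$

the first term is therefore bounded by $Mh^p$.

Fix a cell $c$. Let $w$ run through a $G_n$-orthonormal basis of the polynomials on $c$, extended by zero. Lemma 2 gives $|w|\le M|c|^{-1/2}$. On $c$ we have $P_n\varepsilon=\sum_w\langle\varepsilon,P_nw\rangle_n\,w$. Since $\|P_nw\|_n\le1$, Bernstein's inequality shows that, with probability at least $1-2e^{-t}$,

$$|\langle\varepsilon,P_nw\rangle_n|\le M\Big\{(t/n)^{1/2}+(t/n)\max_i|P_nw(X_i)|\Big\}.\tag{4}$$

The maximum is at most $M|c|^{-1/2}$. Take $t=T\log(i+1)$ on $c_i$, where $T\ge2$. Then $\|P_n\varepsilon\|_\infty\le MT\Delta^{1/2}$ outside an event of probability $2q^d\sum_i(i+1)^{-T}$, which tends to zero as $T\to\infty$.

Finally, Lemma 2 gives $\|K(\hat f-s_f)\|_\infty\le Ma_1^{-m}\|\hat f-s_f\|_\infty$. Together with (2) and $a_1\le h$, this proves the theorem. ∎

Call $C$ a *rational polytope* if it is a polytope each of whose facets has a normal vector in $\mathbf Z^d$. The positions of the facets are unrestricted.

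**Theorem 3.** Assume Condition 1 and the normal model.

(a) If $C$ is a rational polytope, there are grids with $u=0$ for which the error is at most of order $(n^{-1}\log n)^{(p-m)/(2p+d)}$, for every $K$.

(b) If $C$ is not a rational polytope, then for every sequence of grids and every $T>0$,

$$\sup_{f\in\mathcal F}\Pr\Big(\|\hat f-f\|_\infty>T(n^{-1}\log n)^{p/(2p+d)}\Big)\to1.$$

**Proof.** (a) Write $C=\{x:\nu_i\cdot x<b_i,\ 1\le i\le I\}$ with $\nu_i\in\mathbf Z^d$. For $t\in\mathbf R^I$, let $\psi(t)$ be the inradius of $\{y\in(0,1)^d:\nu_i\cdot y<t_i\text{ for all }i\}$, taken as zero if this set is empty. Every cell has inradius $h\psi(Nb+l)$ for some $l\in\mathbf Z^I$.

The function $\psi$ is continuous. It vanishes when some $t_i$ is very negative, and does not depend on $t_i$ once $t_i$ is large. So the translates $\psi(\cdot+l)$ form a finite family on $(-\frac12,\frac12)^I$.

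Let $V$ consist of the points of this cube that lie, modulo 1, in the closure of $\{Nb:N\ge1\}$. Choose a point of $V$ at which the number of positive members of the family is largest. On a neighborhood of that point in $V$, each member is either identically zero or bounded away from zero.

An orbit of a torus rotation visits every nonempty relatively open subset of its closure with bounded gaps. We can therefore take $N\approx(n/\log n)^{1/(2p+d)}$ with $a_1\ge h/M$. Condition 3 then holds, and Theorem 2 gives (a).

(b) Fix $0<\delta<1$. Call a unit vector $\nu$ *fine* if $\{\nu\cdot l:l\in\mathbf Z^d\}$ meets every open interval of length $\delta$. Only finitely many unit vectors are not fine, since each is a multiple of an integer vector of length at most $1/\delta$.

Almost every boundary point of $C$ has a unique outer normal. Moreover, $\bar C$ is the intersection of supporting half-spaces at any dense set of boundary points. If almost no normal were fine, $C$ would be a rational polytope. Hence the set $\Gamma$ of boundary points with a unique and fine normal has positive surface measure.

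Let $x\in\Gamma$ have normal $\nu$. By fineness and compactness of the set of offsets, there is an $\ell(x)$ with the following property. Every translate of $\mathbf Z^d$ has a point $z$, with $|z|\le\ell(x)$, such that the minimum of $\nu\cdot y$ over $z+[0,q]^d$ lies in $(-2\delta,-\delta)$. The part of this cube in $\{\nu\cdot y<0\}$ has volume between $\delta^d/M$ and $M\delta$.

As $h\downarrow0$, the sets $(C-x)/h$ increase to that half-space. Thus, for $h\le h(x)$ and every offset, some $R_j$ within distance $\ell(x)h$ of $x$ satisfies

$$\delta^dh^d/M\le v_j\le M\delta h^d.\tag{5}$$

Here $M$ does not depend on $\delta$.

On a subset of $\Gamma$ of positive outer measure, $\ell(x)$ and $1/h(x)$ are bounded. For any fixed $D$, that subset contains at least $\eta h^{1-d}$ points at mutual distances exceeding $Dh$, for some $\eta>0$ and all small $h$. Consequently there are $S\ge\eta N^{d-1}$ disjoint sets $\Omega_j$ satisfying (5).

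With probability tending to one, each of these sets contains between $1$ and $Mn\delta h^d$ design points. Apply Lemma 5(b) to the corresponding $B_j$, and evaluate the fit at the design point where $B_j$ is largest. At that point, the coefficient of the associated normal variable is at least $(Mn\delta h^d)^{-1/2}$. Hence, with probability tending to one,

$$\|\hat f-f\|_\infty\ge\big(N^d\log N/(M\delta n)\big)^{1/2}.\tag{6}$$

Put $r_n=(n^{-1}\log n)^{p/(2p+d)}$. By Lemma 5(a), we need only consider those $n$ with $N^{-p}\le MTr_n$. For these, $N^d\log N/n$ is at least $r_n^2$ times a positive constant depending on $T$ but not on $\delta$. Taking $\delta$ small in (6) proves (b). ∎

We now determine the size of the loss. Say that $C$ is in *random position* if it is obtained, together with $G$, by a uniformly distributed rotation of a fixed convex set, and if $u$ is independent of the rotation and uniform on $[0,1)^d$. In this case $N$ is nonrandom, and $\Pi_n$ is averaged over the rotation and $u$.

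**Theorem 4.** Assume Condition 1 and the normal model, and let $C$ be in random position. Set

$$b_n=N^{dm}\Big\{N^{-p}+\big(N^{d^2}/n\big)^{1/2}\Big\},\qquad \gamma=\frac{\max(p-dm,0)}{2p+d^2}.$$

(a) For every convex set and every choice of $N$, the error is at least of order $n^{-\gamma}$. If $N^{d^2}/n\to0$, it is at least of order $b_n$.

(b) For the sets of Examples 1–3, if $N^{d^2}/n\to0$, the error is at most of order $b_n$.

For these sets the best rate is therefore exactly $n^{-(p-dm)/(2p+d^2)}$ when $p>dm$, attained at $N\approx n^{1/(2p+d^2)}$. When $p\le dm$, no choice of $N$ gives $L_\infty$ consistency uniformly over $\mathcal F$.

The lower bound comes from grid vertices lying just inside $C$. Given a constant $A\ge1$, call a vertex $z\in C$ a *corner of size $a$* if

- $a/A\le\operatorname{dist}(z,\partial C)\le Aa$, and
- after suitable reflections of the axes, every outer unit normal at a boundary point within $1/A$ of $z$ has all its coordinates at least $1/A$.

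**Proof.** (a) Put $a_*=\max(N^{-d},n^{-1/d})$ and $a=\omega a_*$, where $\omega\to\infty$ so slowly that $Na\to0$. By Lemma 7(b), there is a corner of size $a$ with probability as close to one as desired, once $A$ and $n$ are large. Apply Lemma 6. Since $\omega$ may grow arbitrarily slowly, the error is at least of order

$$a_*^{-m}\{N^{-p}+(na_*^d)^{-1/2}\}.$$

If $N^{d^2}\le n$, this equals $b_n$, and $b_n\ge n^{-\gamma}$. Otherwise it is at least 1.

(b) Fix a rotation for which Condition 3 holds, and let $\omega\to\infty$ slowly. By Lemma 7(a), with probability tending to one over $u$,

$$a_i\ge\min\big(h/M,\ \sqrt i\,N^{-d}/\omega\big)\quad\text{for all }i.$$

There are at most $MN^d$ cells. Hence $a_1\ge N^{-d}/\omega$ and $\Delta\le M\omega^dN^{d^2}/n$ for large $n$. Since $\omega$ may grow arbitrarily slowly, Theorem 2 gives the assertion for this rotation. Dominated convergence completes the proof. ∎

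The next theorem concerns deterministic domains and grids.

**Theorem 5.** Assume Condition 1 and the normal model.

(a) For almost every rotation $C$ of a given polytope, every sequence of grids has error at least of order $n^{-\gamma-\epsilon}$, for every $\epsilon>0$. If $p>dm$, some sequence of grids has error at most of order $n^{-\gamma}$.

(b) Let $C$ be the ball inscribed in $[0,1]^d$, and let $d\ge4$, $u=0$ and $p>2m$. For every choice of $N$ the error is at least of order $(n^{-1}\log n)^{(p-2m)/(2p+2d)}$. This order is attained at $N\approx(n/\log n)^{1/(2p+2d)}$.

**Proof.** (a) The second assertion was obtained in proving Theorem 4(b). For the first, fix $0<\eta<1$ and put $a=\max\{N^{-d+\eta},(n^{-1}\log N)^{1/d}\}$. Lemma 8 supplies a corner of size $a$, so Lemma 6 applies.

If $a=N^{-d+\eta}$, the resulting lower bound is of order at least $N^{-(m+d/2)\eta}b_n\ge n^{-(m+d/2)\eta-\gamma}$. Otherwise it is of order at least $(\log N)^{-1/2}$. Take $\eta$ small.

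(b) Let $\mathbf 1=(1,\dots,1)$ and use the coordinates $y=2Nx-N\mathbf 1$. The ball becomes $|y|<N$, and the vertices become the integer vectors congruent to $N\mathbf 1$ modulo 2. For $x\in C$,

$$\operatorname{dist}(x,\partial C)\approx(N^2-|y|^2)/N^2.$$

The point of a closed grid cube nearest to the center has integer $y$. Hence $a_1\ge N^{-2}/M$, and Theorem 2 gives the upper bound.

For the lower bound put $a=\max\{N^{-2},(n^{-1}\log N)^{1/d}\}$, and fix a small $\eta>0$. There are at least $N/M$ positive integers $t\equiv N\pmod2$ with $1-2\eta\le dt^2/N^2\le1-\eta$. By Legendre's theorem, every positive integer congruent to 1 modulo 4 is a sum of three squares. So for each $t$ there is an $l\in\mathbf Z^3$ with

$$aN^2\le N^2-dt^2-16|l|^2\le aN^2+64.$$

Set

$$y=t\mathbf 1+2(l_1+l_2+l_3,\ l_1-l_2-l_3,\ -l_1+l_2-l_3,\ -l_1-l_2+l_3,\ 0,\dots,0).$$

This is a vertex with $|y|^2=dt^2+16|l|^2$. For small $\eta$, all its coordinates are at least $N/M$. Different $t$ give different vertices, so there are at least $N/M$ corners of size $a$.

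By Lemma 6, the error is at least of order $a^{-m}\{N^{-p}+(\log N/(na^d))^{1/2}\}$. This is at least 1 unless $a=N^{-2}$. In that case, minimizing over $N$ gives the stated rate. ∎

The argument behind Theorem 1 also shows that the damage is confined to thin cells. This leads to a remedy that uses only ordinary regressions and no knowledge of $C$. Let $\hat f_0,\dots,\hat f_{2d}$ be least squares fits with a common $N$ and offsets $u=l\mathbf 1/(2d+1)$, $0\le l\le2d$. Let $\tilde K(x)$ be the median of the numbers $K(\hat f_l)(x)$. The device of $2d+1$ shifted grids goes back to Kolmogorov(1957).

**Theorem 6.** Assume Conditions 1–3 and $p>d/2$. The following hold uniformly over $f\in\mathcal F$.

(a) If $N\approx n^{1/(2p+d)}$, then $\|\tilde K-K(f)\|_2=O_{pr}(n^{-(p-m)/(2p+d)})$.

(b) If $N\approx(n/\log n)^{1/(2p+d)}$, then $\|\tilde K-K(f)\|_\infty=O_{pr}((n^{-1}\log n)^{(p-m)/(2p+d)})$.

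**Proof.** Each coordinate of a point $x\in C$ is closer than $h/(4d+2)$ to a knot of at most one of the grids. By (1), for at least $d+1$ grids the cell containing $x$ has inradius at least $h/M$. Call such cells *thick*. It suffices to prove the bounds for a single fit on the union of its thick cells.

Put $\tau=(\log n)^2/n$ and $\mathcal I=\{j:v_j\ge q^d\tau\}$. With probability tending to one, every cell of volume at least $\tau$ is well sampled, and $G_n(\Omega_j)\le M\max(v_j,\tau)$ for all $j$. Condition on such a design.

Split each $s=\sum\theta_j\phi_j$ into the part $s'$ indexed by $\mathcal I$ and the remainder $s''$. For $j\in\mathcal I$, inequality (8) of Lemma 3 involves only cells of volume at least $\tau$. Therefore

$$\|s'\|_n^2\le M\sum_{j\in\mathcal I}v_j\theta_j^2\le M_1\|s\|_n^2,$$

and so $\|s''\|_n\le M\|s\|_n$. Also (3) holds for $\mathcal I$ and $G_n$. Thus the empirical projection $P'$ onto the span of $\{\phi_j:j\in\mathcal I\}$ is bounded in $L_\infty$.

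For $j\in\mathcal J\setminus\mathcal I$, the cube $R_j$ meets $\partial C$. Hence all the $s''$ vanish outside a set of $G_n$-measure at most $MN^{d-1}\tau$.

Let $|e|\le1$, let $P_ne$ be any least squares fit to $e$, and put $s=P_ne-P'e$. Then

$$\|s\|_n^2=\langle e-P'e,s\rangle_n=\langle e-P'e,s''\rangle_n\le M(N^{d-1}\tau)^{1/2}\|s\|_n.$$

Since $N^{2d}\le n$ for large $n$, it follows that

$$\|P_ne-P'e\|_n\le MN^{-(d+1)/2}\log n.\tag{7}$$

By Lemma 2, $|P_ne|\le M$ on thick cells. In particular, $|P_n(f-s_f)|\le Mh^p$ there.

For the noise, use the expansion in the proof of Theorem 2. On a thick cell $c$ it gives $E\sup_c|P_n\varepsilon|^2\le MN^d/n$. Applying (7) to a multiple of $w$ also gives

$$\max_i|P_nw(X_i)|\le M\{N^{d/2}+(n/N)^{1/2}\log n\}.$$

So (4), with $t=2\log n$, shows that $P_n\varepsilon=O_{pr}((N^d\log n/n)^{1/2})$ uniformly over the thick cells. Differentiation on a thick cell costs a factor $MN^m$. Together with (2), these two bounds prove (a) and (b). ∎

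**Remark 1.** Theorems 3–5 concern the least squares estimator, whichever minimizer is chosen. They do not say that the minimax rate changes with the domain.

**Remark 2.** For $d\ge3$, the lower bounds of Theorems 3 and 4 cover all convex sets, but the matching upper bound in Theorem 4 requires Condition 3. Unequally spaced knots and grids chosen from the data are not treated. The constant in Theorem 1 is not explicit, because Lemma 4 is proved by compactness.

## Appendix

**Lemma 1.** In Examples 1–3, Condition 3 holds for all large $N$ and all offsets.

**Proof.** *Example 1.* Let $Q_j$ have sides $b_1\le b_2$. The centroid $x$ of $\Omega_j$ is at distance at least $b_1/3$ from the boundary of $Q_j$. So $\Omega_j$ contains $C\cap B(x,b_1/3)$ and, by (1), a disc of radius $b_1/M$. It is convex with diameter at least $b_2$, so $v_j\ge b_1b_2/M$.

*Example 2.* Let $F+1$ be the square of the gauge of $C$ about an interior point. Then $C=\{F<0\}$. Away from that point, the Hessian of $F$ is continuous, positive definite and homogeneous of degree zero. Thus, for some $0<\mu_1\le\mu_2$ and all $x,z$,

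$$\mu_1|x-z|^2\le F(x)-F(z)-\nabla F(z)\cdot(x-z)\le\mu_2|x-z|^2.$$

Let $z$ minimize $F$ on $\bar R_j$. Each term $\partial_rF(z)(x_r-z_r)$ is nonnegative on $\bar R_j$. With $\psi_r=\partial_rF(z)(x_r-z_r)+\mu_1(x_r-z_r)^2$, we get

$$\sum_r\psi_r\le F-F(z)\le(\mu_2/\mu_1)\sum_r\psi_r\quad\text{on }\bar R_j.$$

So $\Omega_j$ lies in the box $\{x\in\bar R_j:\psi_r\le-F(z)\text{ for all }r\}$. By convexity of the $\psi_r$, shrinking this box towards $z$ by the factor $\mu_1/(2d\mu_2)$ puts it inside $C\cap\bar R_j$.

*Example 3.* For almost every rotation, the following holds: if a subspace spanned by facet normals meets a coordinate subspace nontrivially, then together they span $\mathbf R^d$.

Take a largest ball in $\Omega_j$, of radius $a$. If it touches two opposite faces of $R_j$, we are done. Otherwise, by maximality, some set $\mathcal N$ of outer unit normals of faces touched by the ball has a vanishing linear combination with positive coefficients.

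For small $h$, the set $\mathcal N$ includes a normal of $R_j$, since otherwise the ball would be a largest ball in $C$. The normals of $R_j$ in $\mathcal N$ are linearly independent. So their span meets the span of the facet normals in $\mathcal N$ nontrivially, and $\mathcal N$ spans $\mathbf R^d$.

It follows that $\{y:\nu\cdot y\le1\text{ for all }\nu\in\mathcal N\}$ is bounded. There are finitely many possible $\mathcal N$, so $\Omega_j$ has diameter at most $Ma$. ∎

**Lemma 2.** Let $c$ be a bounded open convex set of inradius $a$, and let $w$ be a polynomial. With $M=M(d,q)$,

$$\sup_cw^2\le M|c|^{-1}\int_cw^2,\qquad\sup_c|D^\alpha w|\le Ma^{-[\alpha]}\sup_c|w|.$$

If $c'\supset c$ is convex and $|c|\ge\eta|c'|$, then $\sup_{c'}|w|\le M(d,q,\eta)\sup_c|w|$. Under Condition 1, a cell $c$ fails to be well sampled with probability at most $M\exp(-n|c|/M)$.

**Proof.** By John's theorem, an affine map with linear part of norm at most $d/a$ places $c$ between the concentric balls of radii 1 and $d$. The image of $c'$ contains the unit ball and has volume at most $M/\eta$, so its diameter is at most $M/\eta$. The three inequalities now follow from equivalence of norms in finite dimensions.

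For the last assertion, take a $G$-orthonormal basis of the polynomials on $c$. A product of two basis functions has supremum and variance at most $M/|c|$. By Bernstein's inequality, outside an event of the stated probability, every entry of the empirical Gram matrix is within $q^{-d}/2$ of its mean. ∎

In the next construction the knots are adapted to the domain. This idea is related to the condensed bivariate B-splines of Reif and Sissouno(2014). Estimates of dual functionals on small supports appear in Mößner and Reif(2008).

**Lemma 3.** Under Conditions 1 and 3, $\mathcal T$ has a basis $\{\phi_j:j\in\mathcal J\}$ such that $0\le\phi_j\le1$ and $\phi_j=0$ outside $\Omega_j$. If $c(l)$ is a cell of largest volume in $\Omega_l$, then every $s=\sum\theta_j\phi_j$ satisfies

$$v_j\theta_j^2\le M\sum_{l:\,\Omega_l\supset\Omega_j}\int_{c(l)}s^2,\tag{8}$$

where $M=M(d,q,\kappa)$. In particular, $\sum v_j\theta_j^2\le M\int_Cs^2$.

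**Proof.** Rescale so that the knots are the integers. On an interval $(\alpha,\alpha')$, splines have the usual B-spline basis with $q$-fold end knots. Index it by the integers $i$ for which $(i,i+q)$ meets the interval. The $i$-th member has as knots the points of $[\alpha,\alpha']$ nearest to $i,\dots,i+q$.

Taking products gives a basis $\{B_l^{(j)}\}_l$ of the tensor splines on $Q_j$. Since $Q_j\subset R_j$, the member $B_j^{(j)}$ is positive throughout $Q_j$. Let $\phi_j$ equal $B_j^{(j)}$ on $\Omega_j$ and zero elsewhere in $C$.

*The function $\phi_j$ belongs to $\mathcal T$.* Extend each univariate factor of $B_j^{(j)}$ to the line as follows. At an endpoint shared with the corresponding side of $R_j$, the factor has a simple knot, and we continue it by zero. At any other endpoint, we continue its last polynomial piece.

The product is a tensor spline with simple integer knots. It vanishes outside the possibly unbounded box $R'$ obtained by deleting those constraints of $R_j$ whose faces do not meet $\bar\Omega_j$.

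We have $R'\cap C=\Omega_j$. Indeed, a segment from $\Omega_j$ to a point of $(R'\cap C)\setminus R_j$ would first leave $R_j$ at a point of $\bar\Omega_j$ on a deleted face. Hence the product restricts to $\phi_j$ on $C$.

*Dual functionals.* Extend $s\in\mathcal T$ to a tensor spline on $\mathbf R^d$, and let $\lambda_j(s)$ be the coefficient of $B_j^{(j)}$ in its expansion on $Q_j$. By local linear independence, this coefficient can be read from the polynomial piece of $s$ on any one cell of $\Omega_j$. So it does not depend on the extension, and it is zero if $s$ vanishes on some cell of $\Omega_j$.

B-spline coefficients are bounded by a constant times the supremum of the spline, uniformly in the knots [de Boor(1978)]. Apply this on $Q_j$ to the polynomial that agrees with $s$ on $c(j)$. Since $|c(j)|\ge q^{-d}v_j\ge\kappa q^{-d}|Q_j|$, Lemma 2 gives

$$\lambda_j(s)^2\le Mv_j^{-1}\int_{c(j)}s^2.\tag{9}$$

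*Triangularity.* By (9), the numbers $\lambda_j(\phi_l)$ are bounded. They vanish unless $\Omega_j\subset\Omega_l$. If $\Omega_j=\Omega_l$, then $Q_j=Q_l$ and $\lambda_j(\phi_l)=\delta_{jl}$.

Thus the matrix $(\lambda_j(\phi_l))$ equals $I+U$, where $U_{jl}\ne0$ only if $\Omega_j\subsetneq\Omega_l$. Each $\Omega_l$ has at most $q^d$ cells, so $U^{q^d}=0$. Each row of $U$ has boundedly many nonzero entries. It follows that $(I+U)^{-1}$ exists and has bounded entries, which vanish unless $\Omega_j\subset\Omega_l$.

The $\phi_j$ are therefore independent. They form a basis because $\dim\mathcal T\le\#\mathcal J$. Finally, $\theta=(I+U)^{-1}\lambda(s)$, so (8) follows from (9) and $v_j\le v_l$. ∎

**Lemma 4.** Let $\psi$ be positive and concave on an open convex subset of $\mathbf R^d$. Let $z_0,\dots,z_t$ be integer points of this set with

$$\psi(z_{i+1})\ge2\psi(z_i),\qquad\sum_{i<t}|z_{i+1}-z_i|\le Rt.$$

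Then $t$ is bounded by a constant depending only on $d$ and $R$.

**Proof.** We use induction on $d$, the case $d=0$ being trivial. Suppose that in dimension $d$ there are such paths with $t\to\infty$, where $\psi$ may vary with the path.

For $i<t/2$, let $g_i$ be a supergradient of $\psi$ at $z_i$, so that $g_i\cdot(z_l-z_i)\ge\psi(z_l)-\psi(z_i)$. Taking $l=t$ gives $Rt|g_i|\ge(2^{t/2}-1)\psi(z_i)$. Hence $\nu_i=g_i/|g_i|$ satisfies

$$\nu_i\cdot(z_l-z_i)\ge-Rt/(2^{t/2}-1)\quad\text{for all }l.$$

Put $e_i=z_{i+1}-z_i$. Continue the sequence $(e_i,\nu_i)_{i<t/2}$ by zero steps and a fixed unit vector, and start it at a uniformly random index below $t/2$. Every step of the resulting random sequence has expected length at most $2R$. So the laws are tight on $(\mathbf Z^d\times S^{d-1})^{\mathbf N}$.

A subsequential limit, again written $(e_i,\nu_i)_{i\ge0}$, is stationary and has $E|e_0|\le2R$. With $y_l=\sum_{i<l}e_i$, it almost surely satisfies

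$$\nu_i\cdot(y_l-y_i)\ge0\quad\text{for all }i,l\ge0.\tag{10}$$

Almost every realization also has the following properties.

1. The averages $T^{-1}\sum_{i<T}|e_i|$ are bounded.
2. Its shifts return to each of its neighborhoods at a set of times of positive lower density.
3. Every initial string $(e_0,\dots,e_T)$ occurs as consecutive steps in one of the original paths.

The first follows from the ergodic theorem. So does the second, applied to a countable base of open sets: the conditional probability of a set given the invariant $\sigma$-field is almost surely positive on that set. The third holds because there are countably many strings, so the realized ones almost surely have positive probability. Fix such a realization.

Let $V$ be the span of all the $\nu_i$. Choose $I$ and $\epsilon>0$ such that $\max_{i\le I}|\nu_i\cdot w|\ge2\epsilon|w|$ for all $w\in V$. Call $T$ a *return time* if $e_{T+i}=e_i$ and $|\nu_{T+i}-\nu_i|<\epsilon$ for all $i\le I$.

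At a return time, $y_{T+i}-y_i=y_T$ for $i\le I$. Let $w$ be the projection of $y_T$ onto $V$. By (10), $\nu_i\cdot w\ge0\ge\nu_{T+i}\cdot w$. Therefore

$$0\le\nu_i\cdot w\le\epsilon|w|\qquad(i\le I),$$

which forces $w=0$. Thus the points $y_T$ at all return times lie in the hyperplane orthogonal to $\nu_0$.

By properties 1 and 2, there is an $R'$ such that, for every $t'$, the first $t'+1$ of these points form a path of length at most $R't'$. By property 3, a translate of this path is a subsequence of an original path, so $\psi$ at least doubles at each step.

Delete a coordinate in which $\nu_0$ is nonzero. This maps the translated hyperplane affinely and bijectively onto $\mathbf R^{d-1}$, sends integer points to integer points, and does not increase distances. Since $t'$ is arbitrary, the induction hypothesis is contradicted. ∎

**Lemma 5.** (a) For large $N$, some $f\in\mathcal F$ has $\inf_{s\in\mathcal T}\|f-s\|_\infty\ge h^p/M$.

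(b) In the normal model, condition on the design. Let $s_1,\dots,s_S\in\mathcal T$ be nonzero on disjoint sets, with $\ell_i^2=\sum_ls_i(X_l)^2>0$. Then $\hat f$ agrees at the design points with

$$s_0+\sum_{i=1}^SZ_is_i/\ell_i,$$

where the $Z_i$ are independent standard normal variables and $s_0\in\mathcal T$ is independent of them. For any real $t_1,\dots,t_S$,

$$\Pr\Big(\max_i|Z_i-t_i|\le t\sqrt{\log(S+1)}\Big)\le\Pr\Big(|Z_1|\le t\sqrt{\log(S+1)}\Big)^S.$$

The right side tends to zero as $t\to0$, uniformly in $S$. It also tends to zero if $t=1$ and $S\to\infty$.

**Proof.** (a) Take $f(x)=h^p\cos(x_1/h)/M$ and a grid cube contained in $C$. On the unit cube, the distance from $\cos(y_1+\vartheta)$ to the polynomials is a positive, continuous and periodic function of $\vartheta$.

(b) The vectors $(s_i(X_l)/\ell_i)_l$ are orthonormal and lie in the regression space. Let $Z_i$ be the components of the noise along them. Let $s_0$ be a fit to the data with these components removed. The inequality holds because a centered interval has the largest normal probability among intervals of its length. The limits follow from the usual normal tail estimate. ∎

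**Lemma 6.** Assume Condition 1 and the normal model. Suppose that the grids have $S\ge1$ corners of size $a$, with $A$ fixed, $Na\to0$ and $na^d\to\infty$. Then, uniformly over such grids and over rotations of $C$, the error is at least of order

$$a^{-m}\Big\{N^{-p}+\big(\log(S+1)/(na^d)\big)^{1/2}\Big\}.$$

**Proof.** Let $z$ be a corner, and reflect the axes as in the definition. Put $c=C\cap(z+(0,\infty)^d)$. The supporting hyperplane at the boundary point nearest to $z$ shows that

$$z+(0,a/(A\sqrt d))^d\subset c\subset z+(0,A^2a)^d.$$

For large $n$, the set $c$ is thus a single cell. It is the entire support in $C$ of the B-spline whose lowest vertex is $z$. Hence $\mathcal T$ contains

$$\pi(x)=1_c(x)\prod_{r=1}^d\big((x_r-z_r)/a\big)^{q-1}.$$

Since $m<q$, the derivatives of order $m$ of this product are distinct nonzero monomials. So the principal part of $K$ does not annihilate it, and $|K(\pi)(x_c)|\ge a^{-m}/M$ at some point $x_c\in c$.

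*The variance term.* By Lemma 2 and Markov's inequality, at least half of the $S$ corner cells are well sampled, with probability tending to one. On these cells $\hat f$ is determined by its values at the design points.

Apply Lemma 5(b) to the corresponding functions $\pi$, for which $\ell_i^2\le Mna^d$. Given the design and $s_0$, the errors at the points $x_c$ are independent and normal, with standard deviations at least $a^{-m}(na^d)^{-1/2}/M$. This gives the second term.

*The bias term.* For $m=0$ use Lemma 5(a). Let $m\ge1$, and fix one corner $z$.

For $1\le r\le d$, consider the vectors $y$ with $-h<y_r<-h/2$ and $0<y_l<h/(2Ad)$ for $l\ne r$. They have negative inner product with every outer normal near $z$, so the segment from $z$ to $z+y$ cannot leave $C$. Thus the cell $c^{(r)}$ preceding $c$ in direction $r$ has volume at least $h^d/M$. Apart from the multiple of $\pi$, every B-spline that is nonzero on $c$ is nonzero on some $c^{(r)}$.

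Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on the unit ball. For a small fixed $\eta>0$, take

$$f(x)=\zeta\,\chi\big((x-z)/(\eta h)\big),\qquad\zeta=(\eta h)^p/M.$$

Then $f\in\mathcal F$, and $f=\zeta$ on $c$ for large $n$. Let $\bar f$ be a least squares fit to the noiseless values $f(X_i)$. With probability tending to one, the cells $c,c^{(1)},\dots,c^{(d)}$ are well sampled and

$$\|\bar f\|_n^2\le\|f\|_n^2\le M\zeta^2(\eta h)^d.$$

By Lemma 2, the polynomial piece of $\bar f$ on $c^{(r)}$ is bounded by $M\zeta\eta^{d/2}$ on the whole grid cube. The same bound then holds for its B-spline coefficients. Therefore, on $c$,

$$\bar f=s+\theta\pi,\qquad|D^\alpha s|\le M\zeta\eta^{d/2}h^{-[\alpha]},$$

where $M$ does not depend on $\eta$. Fix $\eta$ so that $|s|\le\zeta/2$.

The normal equation for $\pi$ reads $\theta\|\pi\|_n^2=\langle\zeta-s,\pi\rangle_n$. Since $0\le\pi\le M$, it gives $\theta\ge\zeta/M$. As $a/h\to0$,

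$$|K(\bar f)(x_c)-K(f)(x_c)|\ge\zeta(a^{-m}/M-Mh^{-m})\ge h^pa^{-m}/M_1.$$

Given the design, $K(\hat f)(x_c)$ is normal with mean $K(\bar f)(x_c)$. A normal variable $Z$ with nonzero mean satisfies $\Pr(|Z|\le t|EZ|)\le Mt$ for $t\le1/2$, whatever its variance. This gives the first term. ∎

**Lemma 7.** (a) Fix $C$ and let $u$ be uniform. For large $N$ and every $\omega>0$, with probability at least $1-M/\omega$,

$$a_i\ge\min(h/M,\ \sqrt i\,N^{-d}/\omega)\quad\text{for all }i.$$

(b) Let $C$ be in random position, and suppose that $N^da\to\infty$ and $Na\to0$. For every $\eta>0$ there is an $A$ such that a corner of size $a$ exists with probability at least $1-\eta-o(1)$.

**Proof.** (a) Let $Q=(0,h)^d$, and let $\psi(x)$ be the inradius of $C\cap(x+Q)$. This function is positive and concave on the convex set $D=C-Q$.

By (1), every $x\in D$ is within $Mh$ of a point $x'$ with $\psi(x')=h/2$. Prolong the segment from $x'$ through $x$ by the length $\delta=\operatorname{dist}(x,\partial D)$. Concavity gives

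$$\psi(x)\ge\frac{\delta}{\delta+Mh}\cdot\frac h2.$$

So for $a\le h/M_1$, the set $\{x\in D:\psi(x)\le a\}$ lies in a boundary layer of $D$ of volume at most $Ma$. The expected number of cells of inradius at most $a$ is therefore at most $MN^da$.

If the asserted bound fails for some $4^l\le i<4^{l+1}$, then at least $4^l$ cells have inradius at most $\min(h/M_1,2^{l+1}N^{-d}/\omega)$. This has probability at most $M2^{-l}/\omega$. Sum over $l\ge0$.

(b) We use the Fourier method of Kendall(1948). For a function $\Phi$, let $\sigma(\Phi,r)$ be the mean of $|\Phi|^2$ over the sphere of radius $r$. In this proof and the next, a hat denotes the Fourier transform. Brandolini, Hofmann and Iosevich(2003) proved that every bounded convex set satisfies

$$\sigma(\hat1_C,r)\le M(1+r)^{-d-1}.\tag{11}$$

Bounds by a power of $1+r$ persist when the function being transformed is multiplied by a smooth compactly supported $\chi$. Indeed, $|\hat\chi*\Phi|^2\le\|\hat\chi\|_1\,(|\hat\chi|*|\Phi|^2)$. Integrating over a sphere gives, for every $T$ and all $r\ge1$,

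$$r^{d-1}\sigma(\hat\chi*\Phi,r)\le M_T\int_0^\infty(1+|t-r|)^{-T}t^{d-1}\sigma(\Phi,t)\,dt.$$

In particular, (11) also holds for $\nabla\hat1_C$.

Put the origin inside $C$, and fix a boundary point $x_0$ with a unique normal. Choose $\epsilon>0$ so that, with probability at least $1-\eta$ over the rotation, all coordinates of this normal exceed $2\epsilon$ in absolute value. On some ball about $x_0$, all normals are within $\epsilon$ of it.

Let $\chi\ge0$ be smooth, equal to 1 near $x_0$, and supported in the concentric ball of half the radius. Let it rotate with $C$, and set

$$W=\chi\,(1_{(1-a)C}-1_{(1-2a)C}).$$

Then $\int W\approx a$. For the rotations just described and a suitable $A$, every vertex with $W>0$ is a corner of size $a$.

The transform of $1_{tC}$ is $t^d\hat1_C(t\xi)$. Applying the preceding bounds to it and to its derivative in $t$, we get

$$\sigma(\hat W,r)\le M\min(r^{-d-1},\ a^2r^{1-d}),\qquad r\ge1.$$

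Let $Z$ be the sum of $W$ over the vertices, so that $EZ=N^d\int W\approx N^da$. Parseval's identity in $u$, followed by averaging over the rotation, gives

$$\operatorname{Var}Z=N^{2d}\sum_{l\in\mathbf Z^d\setminus\{0\}}\sigma(\hat W,N|l|)\le MN^da.$$

The last bound follows by splitting the sum at $|l|=1/(Na)$. By Chebyshev's inequality, $\Pr(Z=0)\to0$. ∎

**Lemma 8.** For almost every rotation $C$ of a given polytope, there is an $A$ with the following property. For each $0<\eta<1$ and all large $N$, every offset has a corner of every size $a\in[N^{-d+\eta},N^{-1}]$.

**Proof.** Let one facet lie in $\{\nu\cdot x=b\}$, where $\nu$ is its outer unit normal. Write $x^\perp$ for the component of $x$ orthogonal to $\nu$. Almost surely, no coordinate of $\nu$ vanishes.

For an integer vector $l\ne0$, the probability that $|l^\perp|<|l|^{-\tau}$ is at most $M|l|^{-(1+\tau)(d-1)}$. This is summable when $\tau>1/(d-1)$. By the Borel–Cantelli lemma, almost surely, for each such $\tau$,

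$$|l^\perp|\ge|l|^{-\tau}/M\quad\text{for all }l\in\mathbf Z^d\setminus\{0\}.$$

Let $W(x)=\chi_1(x^\perp)\chi_2((b-\nu\cdot x)/a)$, where $\chi_1,\chi_2\ge0$ are smooth and nonzero. Take $\chi_1$ compactly supported in the interior of the projected facet, and $\chi_2$ supported in $(1,2)$. For a suitable $A$ and large $N$, every vertex with $W>0$ is a corner of size $a$.

By Poisson summation, the sum of $W$ over the vertices is $N^d\sum_l\hat W(Nl)e^{2\pi i\,l\cdot u}$. Here $\hat W(0)\approx a$, and for every $T$ and $l\ne0$,

$$|\hat W(Nl)|\le M_T\,a\,D_l^{-T},\qquad D_l=N|l^\perp|+aN|l\cdot\nu|\ge\max\big(N|l|^{-\tau}/M,\ aN|l|\big).$$

Choose $1/d<\vartheta<1/(d-\eta)$ and then $1/(d-1)<\tau<\vartheta/(1-\vartheta)$. A weighted geometric mean gives

$$D_l\ge Na^\vartheta|l|^{\vartheta-\tau(1-\vartheta)}/M\ge(N|l|)^\epsilon/M$$

for some $\epsilon>0$. For large $T$, the terms with $l\ne0$ therefore satisfy $\sum_{l\ne0}|\hat W(Nl)|=o(a)$, uniformly in $a$. So for large $N$ the sum of $W$ over the vertices is positive for every offset. ∎
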